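Claude

*Autonomous unpublished manuscript*

Statistics/Probability Theory

# Exact consistency thresholds and a square-root law for the $k_T$-occupation time density estimator

**Abstract**

We study the $k_T$-occupation time estimator for stationary processes in $\mathbb R^d$ whose bivariate densities blow up like $u^{-a}$, $a\ge1$, at small lags $u$. We treat geometrically $\beta$-mixing Markov processes with heat kernel estimates, reversible or not, and Gaussian processes of fractional type. When $k_T/T\to0$, we find the necessary and sufficient condition for uniform consistency on a ball. In the critical case $a=1$ it reads $\ln(T/k_T)=o(\sqrt T)$. In that case, for a Hölder density (and a bounded spectral density in the Gaussian model), we also find the almost sure uniform error of the square root of the estimator, with its exact constant. This holds simultaneously for all $k\ge Te^{-A\sqrt T}$ up to a power of $T$ at which the bias is still negligible.

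**Résumé**

**Seuils de convergence et loi de la racine carrée pour l'estimateur du $k_T$-temps d'occupation.** Pour deux classes de processus, markoviens ou gaussiens, situées hors du cas suroptimal, nous caractérisons les choix $k_T=o(T)$ qui assurent la convergence uniforme sur une boule. Dans le cas critique, sous des conditions de régularité, nous donnons un équivalent presque sûr de l'erreur uniforme.

## Version française abrégée

Supposons que la densité de $(X_0,X_u)$ soit équivalente à $f(x)\kappa(x)u^{-a}$ sur la diagonale, avec $a\ge1$, et plaçons-nous sous les hypothèses de la Section 1.1. Si $k_T/T\to0$, l'estimateur converge uniformément sur une boule si et seulement si $\ln(T/k_T)=o(\sqrt T)$ pour $a=1$, et $Tk_T^{a-1}/(\ln T)^a\to\infty$ pour $a>1$. Pour $a=1$ et $k$ dans l'intervalle du Théorème 2.2, le maximum de $(\sqrt{f_{T,k}}-\sqrt f)/\sqrt\kappa$ est presque sûrement équivalent à $\ln(T/k)/\sqrt T$.

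## 1. Introduction

For an i.i.d. sample, the $k$-nearest neighbor density estimator is uniformly consistent when $k/n\to0$ and $k/\ln n\to\infty$ (Devroye and Wagner [11]), and exact almost sure constants are known (Deheuvels and Mason [8]). Labrador [18] introduced its continuous time version, the $k_T$-occupation time ($k_T$-OT) estimator. Taking $k_T\to\infty$, he bounded its pointwise error by $O(\ln T/\sqrt T)$ in the superoptimal case, that is, under the condition of Castellana and Leadbetter [6]. Uniform upper bounds followed in [19]; see Bosq [5] for kernel estimators.

Multidimensional diffusions do not satisfy the Castellana–Leadbetter condition. For them, uniform upper bounds for kernel estimators are due to Strauch [21] and, without reversibility, to Dexheimer, Strauch and Trottner [12]. In the plane these bounds are $O(\ln T/\sqrt T)$. Pointwise minimax rates are given by Amorino and Gloter [3].

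Exact constants for extreme occupation times are known for planar Brownian motion and simple random walk. Dembo, Peres, Rosen and Zeitouni [9,10] treated thick points and cover times. Abe [1] and Abe and Biskup [2] found the extreme local times of the walk at multiples of the cover time; these are the closest predecessors of Theorem 2.2. For fractional Brownian motion in the critical dimension, Kôno [17] found the limit law of the occupation time of one set, and Talagrand [22] estimated its $n$-th moment up to a factor $C^n$.

We answer two questions outside the superoptimal case: how small may $k_T$ be, and what is the exact uniform error when the Castellana–Leadbetter integral diverges logarithmically? The answer to the second is one formula, common to planar diffusions, a real-valued jump process and non-Markov Gaussian processes. It holds from the polynomial bandwidths used in statistics down to bandwidths at which the estimator is no longer consistent.

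### 1.1. Notations and assumptions

Let $K\subset\mathbb R^d$ be a closed ball of positive radius. All balls are closed, and $|B|$ is the volume of $B$. We fix $h>0$ and suppose that $a:=hd\ge1$. We always assume $\mathrm H_1$ and one of $\mathrm H_{2.1}$, $\mathrm H_{2.2}$.

$\mathrm H_1$: $(X_t)$ is a stationary càdlàg process in $\mathbb R^d$ with a continuous positive marginal density $f$.

$\mathrm H_{2.1}$: $X$ is a geometrically $\beta$-mixing Markov process with transition densities $p_u$. For every compact $Q$ there is $C$ such that (i) and (ii) hold on $Q\times Q$, and (iii) holds:

- (i) $p_u(x,y)\le C(u^h+|x-y|)^{-d}$ for $u\le1$;
- (ii) $|p_u(x,y)-f(y)|\le Cu^{-2}$ for $u\ge1$;
- (iii) $u^ap_u(x,y)\to\kappa(x_0)$ as $u\to0$, $x\to x_0$ and $|x-y|=o(u^h)$, where $\kappa$ is continuous and positive.

$\mathrm H_{2.2}$: $h<1$, and the coordinates of $X$ are i.i.d. centered Gaussian processes with covariance $\int e^{i\omega u}\varrho(\omega)\,d\omega$, where

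- (i) $\varrho(\omega)=c_0|\omega|^{-1-2h}(1+O(|\omega|^{-\varepsilon_0}))$ at infinity, with $c_0,\varepsilon_0>0$;
- (ii) $\varrho(\omega)/\omega^2$ is bounded away from zero on bounded sets.

Under $\mathrm H_{2.2}$ we set $\sigma^2=c_0\int|e^{i\omega}-1|^2|\omega|^{-1-2h}d\omega$ and $\kappa\equiv(2\pi\sigma^2)^{-d/2}$. Theorem 2.2 needs one more assumption.

$\mathrm H_3$: $f$ is locally Hölder of order $r\in(0,2]$ and, under $\mathrm H_{2.2}$, $\varrho$ is bounded.

**Remark 1.** Here are three examples.

(a) Let $dX=b(X)dt+\Sigma(X)dW$ in dimension $d\ge2$. Suppose the coefficients are smooth with bounded derivatives, $\Sigma$ is bounded and uniformly elliptic, and $\langle b(x),x\rangle\le-c|x|$ for large $x$. Then $\mathrm H_{2.1}$ holds with $h=1/2$ and $\kappa=(2\pi)^{-d/2}/|\det\Sigma|$, and $\mathrm H_3$ holds with $r=1$. Indeed, the density and gradient bounds of [20, Theorem 1.2] give (i) and the regularity of $f$. With the Gaussian limit of $(X_u-x)/\sqrt u$ they give (iii). Exponential ergodicity gives (ii), see [12, Lemma 2.3].

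(b) For the real process $dX=-Xdt+dC$, with $C$ a standard Cauchy process, the explicit transition density gives $\mathrm H_{2.1}$ with $a=1$ and $\kappa(x)=f(x)=1/(\pi(1+x^2))$.

(c) The fractional Ornstein–Uhlenbeck process, $\varrho\propto|\omega|^{1-2h}/(1+\omega^2)$, satisfies $\mathrm H_{2.2}$. It satisfies $\mathrm H_3$ when $h\le1/2$.

### 1.2. Definition and existence of the $k_T$-OT estimator

No local time is needed. For $0<k<T$ put
$$\delta_{T,k}(x)=\min\Big\{\rho\ge0:\int_0^T\mathbf 1_{B(x,\rho)}(X_t)\,dt\ge k\Big\},\qquad f_{T,k}(x)=\frac{k}{T\,|B(x,\delta_{T,k}(x))|}.$$
The minimum exists by right continuity in $\rho$. For a set of times $J$, write
$$L_J(B)=\frac1{|B|}\int_J\mathbf 1_B(X_t)\,dt,\qquad \bar f_T(B)=\frac1TL_{[0,T]}(B).$$
We use the usual inversion, as in [18]: if $B$ has center $x$ and volume $k/(Tz)$, then
$$f_{T,k}(x)\ge z\iff\bar f_T(B)\ge z.\tag{1}$$

## 2. Results

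Let $G(v)=\ln(1/v)$ if $a=1$, and $G(v)=v^{1/a-1}$ if $a>1$.

**Theorem 2.1.** *Assume $a\ge1$, $\mathrm H_1$, and $\mathrm H_{2.1}$ or $\mathrm H_{2.2}$. Let $k_T/T\to0$. If*
$$G(k_T/T)\,\ln(T/k_T)=o(T),\tag{2}$$
*then $\sup_K|f_{T,k_T}-f|\to0$ almost surely as $T\to\infty$. If (2) fails, this convergence does not hold even in probability.*

**Remark 2.** For $a=1$, (2) means $\ln(T/k_T)=o(\sqrt T)$. For $a>1$ it means
$$k_T\gg T^{-1/(a-1)}(\ln T)^{a/(a-1)}.$$
Thus $k_T$ may always tend to zero. The i.i.d. condition $k_T\gg\ln T$ is the formal limit $a=\infty$. Long memory is allowed under $\mathrm H_{2.2}$.

**Theorem 2.2.** *Assume $a=1$, $\mathrm H_1$, $\mathrm H_3$, and $\mathrm H_{2.1}$ or $\mathrm H_{2.2}$. Let $A>0$. Almost surely as $T\to\infty$, uniformly over $Te^{-A\sqrt T}\le k\le T^{1-d/(2r)}$,*
$$\sup_K\frac{\sqrt{f_{T,k}}-\sqrt f}{\sqrt\kappa}=(1+o(1))\,\frac{\ln(T/k)}{\sqrt T},\tag{3}$$
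$$\sup_K\frac{\sqrt f-\sqrt{f_{T,k}}}{\sqrt\kappa}=(1+o(1))\,\min\Big\{\frac{\ln(T/k)}{\sqrt T},\ \max_K\sqrt{f/\kappa}\Big\}.\tag{4}$$

**Remark 3.** For the planar diffusions of Remark 1(a) and $k=1$, this gives
$$\sup_K|\det\Sigma|^{1/2}\,\big|\sqrt{f_{T,1}}-\sqrt f\big|\sim\frac{\ln T}{\sqrt{2\pi T}}\quad\text{a.s.},$$
whatever the drift. Formally taking $f=1$, $\kappa=1/(2\pi)$ and $k/T=\pi\rho^2$, the two terms in (4) meet at $T\sim(2/\pi)\ln^2\rho$, which is the cover time of [10]. We do not treat $a<1$, and we give no exact constant for $a>1$.

## 3. Proofs

### 3.1. A common framework

**Splitting the Gaussian process.** We use a splitting modelled on [15, Section 4]. Let $\psi\ge0$ be the spectral density of a smooth covariance supported in $[-1,1]$, with $\psi(\omega)\asymp\omega^2$ near $0$ and $\int_0^\infty\psi(s)s^{2h}ds=c_0$. Fix $0<\varepsilon_1<\min(\varepsilon_0,1-h)$ and, for $s_0\le1$, put
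$$\varrho_Y(\omega)=\int_0^{s_0}\psi(s\omega)s^{2h}\big(1-(s/s_0)^{\varepsilon_1}\big)ds .$$
The corresponding covariance vanishes outside $[-1,1]$, and
$$c_0-|\omega|^{1+2h}\varrho_Y(\omega)=\int_0^\infty\psi(s)s^{2h}\min\Big\{1,\Big(\frac s{s_0|\omega|}\Big)^{\varepsilon_1}\Big\}ds .$$
For $|\omega|\ge1$ this is $O(|\omega|^{-\varepsilon_1})$, and it is at least $c|\omega|^{-\varepsilon_1}$ with $c$ independent of $s_0$. Hence $\varrho_Y\le\varrho$ outside a bounded set independent of $s_0$. Since $\varrho_Y\le Cs_0^3\omega^2$, we can fix $s_0$ so that $\varrho_Y\le\varrho$ everywhere. For every $\varepsilon>0$,
$$\varrho_Y\le c_0|\omega|^{-1-2h},\qquad1/\varrho_Y\le(1+\varepsilon)|\omega|^{1+2h}/c_0+C_\varepsilon\omega^{-2}.\tag{5}$$

We may therefore write $X=Y+Z$, with $Y,Z$ independent, of spectral densities $\varrho_Y$ and $\varrho-\varrho_Y=O(|\omega|^{-1-2h-\varepsilon_1})$. Hölder seminorms of $Z$ have Gaussian tails, so almost surely
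$$|Z_{t+u}-Z_t|\le C\sqrt{\ln T}\,u^{h+\varepsilon_1/4}\qquad(0\le t\le2T,\ u\le1,\ T\ge2).$$
In particular $|Z_{t+u}-Z_t|=o(u^h)$ uniformly for $u\le u_*:=e^{-\sqrt{\ln T}}$.

*Under $\mathrm H_{2.2}$ we work conditionally on a typical path of $Z$ from now on.*

**Means.** Let $f_t$ be the density of $X_t$. It equals $f$ under $\mathrm H_{2.1}$, and the density of $Y_0$ shifted by $Z_t$ under $\mathrm H_{2.2}$. The $f_t$ are locally bounded and equicontinuous, uniformly in $t$. Locally uniformly,
$$\frac1T\int_0^Tf_t\,dt-f=o(1),\qquad\text{and this is }O\big(\sqrt{\ln T/T}\big)\text{ under }\mathrm H_3.\tag{6}$$
The first claim is the ergodic theorem for $Z$. If $\varrho$ is bounded, the Cameron–Martin norm of $Z$ dominates a multiple of the $L^2(\mathbb R)$ norm, so $\int_0^Tf_t(x)dt$ is $C\sqrt T$-Lipschitz for that norm. Gaussian concentration, applied to integer $T$ and a $1/T$-net of points $x$, gives the second claim.

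**Blocks.** Put $q=(\ln T)^2$, $N=\lceil\ln T\rceil$ and $\ell=Nq$. A *separated family* is a family of subintervals of $[0,2T]$ with lengths at most $\ell$ and mutual distances at least $q$. The corresponding pieces of path are independent under $\mathrm H_{2.2}$. Under $\mathrm H_{2.1}$, Berbee's lemma [4] couples them with independent copies outside an event of probability at most $T^{-3}$.

We always compute with the independent copies, and transfer only the final event to $X$, after all union bounds over balls. All balls lie in a fixed compact neighborhood of $K$, and $T$ is large.

### 3.2. Moments of occupation times

In variance computations, $Y$ stands for one coordinate. For $\varphi\in C_c^\infty(\mathbb R)$ let $\|\varphi\|_Y^2=(2\pi)^{-2}\int|\hat\varphi|^2/\varrho_Y$. Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big|\sum\alpha_j\varphi(t_j)\Big|^2\le\|\varphi\|_Y^2\ \mathrm{Var}\sum\alpha_jY_{t_j}.\tag{7}$$
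As in [7], take a rescaled bump, here of integral zero. By (5),
$$\mathrm{Var}(Y_{t+u}\mid Y_s,\ s\le t)\ge c\,(u\wedge1)^{2h}.\tag{8}$$

**Lemma 3.1.** *Fix $n\ge2$. Let $F$ be the density of $(X_{t_1},\dots,X_{t_n})$ at $(x_1,\dots,x_n)$, where $0\le t_1<\dots<t_n\le2T$. Put $u_i=t_{i+1}-t_i$ and $w_i=x_{i+1}-x_i$.*

*(a) $F\le C_n\prod g(u_i,w_i)$, where $g(u,w)=(u^h+|w|)^{-d}$ for $u\le u_*$ and $g(u,w)=(u\wedge1)^{-a}$ otherwise.*

*(b) If $T\to\infty$, $x_i\to x_0$, $u_i\le u_*$, $w_i=o(u_i^h)$ and $|\ln(u_i/u_j)|\to\infty$ for $i\ne j$, then $F=(f_{t_1}(x_0)+o(1))\prod\kappa(x_0)u_i^{-a}$.*

*Proof.* The Markov case is immediate. In the Gaussian case let $\Delta_i=Y_{t_{i+1}}-Y_{t_i}$. By (8), the covariance determinant of $(Y_{t_1},\Delta_1,\dots,\Delta_{n-1})$ is at least $c_n\prod(u_i\wedge1)^{2h}$. The quadratic form in the density is at least $\max_i|w_i-Z_{t_{i+1}}+Z_{t_i}|^2/(\sigma^2u_i^{2h})$. This gives (a).

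For (b), $\mathrm{Var}\,\Delta_i\sim\sigma^2u_i^{2h}$, and
$$|\mathrm{Cov}(\Delta_i,\Delta_j)|\le c_0\int(2\wedge u_i|\omega|)(2\wedge u_j|\omega|)|\omega|^{-1-2h}d\omega=o(u_i^hu_j^h),$$
as one sees by cutting the integral at $1/u_i$ and $1/u_j$. Likewise $\mathrm{Cov}(Y_{t_1},\Delta_i)=o(u_i^h)$. The correlation matrix thus tends to the identity. □

Part (b) of the next lemma has the sharp constant for all $n$ at once.

**Lemma 3.2.** *Let $J$ be an interval of length at most $\ell$, and $B$ a ball with center $x$ and volume $v\le1/2$.*

*(a) For all $n\ge1$, $\ \mathbb EL_J(B)^n\le C|J|\,n!\,\big(C(G(v)+\ell)\big)^{n-1}$.*

*(b) Let $a=1$, $\varepsilon>0$ and $G(v)\ge T^{1/3}$. For $T\ge T_\varepsilon$ and all $n\ge1$,*
$$\mathbb EL_J(B)^n\le C_\varepsilon|J|\,n!\,\big((1+\varepsilon)\kappa(x)G(v)\big)^{n-1}.$$

*Proof.* We have $\mathbb EL_J(B)^n=n!\,v^{-n}\int_{t_1<\dots<t_n}\mathbb P(X_{t_i}\in B\ \forall i)\,dt$. On $\{X_t\in B\}$, the conditional probability of $X_{t+u}\in B$ given the past is at most $\min\{1,Cv(u\wedge1)^{-a}\}$. Integration gives (a). Under $\mathrm H_{2.1}$ with $a=1$, this probability is $(\kappa(x)+o(1))v/u$ for $ve^{\sqrt{G(v)}}\le u\le u_*$, and the other lags contribute $o(vG(v))$. This gives (b) in the Markov case.

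Now assume $\mathrm H_{2.2}$. Call the intervals $[t_i,t_{i+1}]$ *gaps*, and count the two outer half-lines as gaps of infinite length. We may suppose the $u_i$ distinct. Each finite gap has a nearest longer gap on either side, and its *parent* is the shorter of these two. A gap of length $u$ is *bad* if its parent is shorter than $Du$, where $D=D(\varepsilon)$ is chosen below. Put
$$V_i=\mathrm{Var}\big(\Delta_i\mid Y_{t_1},\ (\Delta_j)_{u_j>u_i}\big).$$
We claim that
$$V_i^{-1}\le Cu_i^{-2h}+C\ell^3\ \text{ always},\qquad V_i^{-1}\le(1+C\varepsilon)\sigma^{-2}u_i^{-2h}+C_\varepsilon\ell^3\ \text{ if gap }i\text{ is not bad}.\tag{9}$$

For $\varphi'\in C_c^\infty$ let $\|\varphi\|^2=(2\pi)^{-2}c_0^{-1}\int|\widehat{\varphi'}|^2|\omega|^{2h-1}d\omega$. Then $\|\varphi(\cdot/u)\|=u^{-h}\|\varphi\|$. Fourier transforms of test functions are dense in $L^2(|\omega|^{2h-1}d\omega)$, so by duality
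$$\inf\{\|\varphi\|:\varphi(1)-\varphi(0)=1\}=1/\sigma.$$
Rescale a near minimizer to gap $i$. We obtain $\varphi$ vanishing at $-\infty$, with increment $1$ on the gap, $|\varphi|\le C_\varepsilon$ and $\|\varphi\|\le(1+\varepsilon)\sigma^{-1}u_i^{-h}$. Its derivative is supported within distance $R_\varepsilon u_i$ of the gap.

Suppose the gap is not bad and $D>R_\varepsilon$. Among the longer gaps, only the two nearest can meet this support. Cancel the increment of $\varphi$ on each of them by a smooth step spread over its subinterval of length $Du_i$ nearest to gap $i$. This adds at most $C_\varepsilon(Du_i)^{-h}\le\varepsilon u_i^{-h}$ to $\|\varphi\|$ if $D$ is large. Now $\varphi(t_1)=0$, and $\varphi$ has zero increment on every longer gap.

Finally, to the right of $t_n+D\ell$, add a step and a bump of width $\ell$ and height at most $C_\varepsilon$, so that $\varphi$ has compact support and integral zero. This adds at most $C_\varepsilon$ to $\|\varphi\|$. The primitive of $\varphi$ has squared $L^2$ norm at most $C_\varepsilon\ell^3$. By (5), $\|\varphi\|_Y^2\le(1+\varepsilon)\|\varphi\|^2+C_\varepsilon\ell^3$, and (7) gives the second bound in (9). For the first bound, start from a smooth step inside gap $i$; no cancellation is then needed.

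Call a gap *short* if $u_i\le v$. Let $n_0$ and $n_1$ be the numbers of short and of bad gaps. Consider the vector formed by $X_{t_1}$ and the increments of $X$ over the gaps that are not short. Conditioning in decreasing order of length, its density is at most $C\prod_{u_i>v}(2\pi V_i)^{-d/2}$.

If all $X_{t_i}$ lie in $B$, this vector lies in a set of volume at most $C_\varepsilon^{n_0}(1+\varepsilon)^{dn}v^{n-n_0}$. To see this, let $\rho$ be the radius of $B$, and round each position that follows a short gap to an $\varepsilon\rho$-net of $B$. Given these choices and its preceding components, each component of the vector lies in a known ball of radius $(1+\varepsilon)\rho$.

Since $hd=1$, (9) now yields
$$v^{-n}\,\mathbb P(X_{t_i}\in B\ \forall i)\le C(1+C\varepsilon)^n\,C^{n_1}\prod w(u_i),$$
where $C$ does not depend on $\varepsilon$, $w=C_\varepsilon/v$ on $(0,v]$, and $w(u)=\kappa/u+C_\varepsilon\ell^{3d/2}$ on $(v,\ell]$. We have $W:=\int w\sim\kappa G(v)$.

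It remains to average $C^{n_1}$ over independent $u_i$ of density $w/W$. The parent map is determined by the shape of a binary tree (the longest gap is the root, and one recurses on each side), so it has at most $4^n$ possible values. Every interval $[u/D,u]$ has probability at most $\pi_T:=C_\varepsilon\ell^{1+3d/2}/W\to0$. For a given tree and $j$ given nodes, integration from the leaves bounds by $\pi_T^j$ the probability that this tree occurs and these nodes are bad. The average of $C^{n_1}$ is therefore at most
$$C^{\varepsilon n}+(8C)^n\pi_T^{\varepsilon n}\le2C^{\varepsilon n}$$
for $T\ge T_\varepsilon$ and all $n$. Renaming $\varepsilon$ gives (b). □

### 3.3. Laplace transforms in the critical case

In Sections 3.3–3.5, $a=1$. We consider a sequence of pairs $(T,\Lambda)$ with
$$T\to\infty,\qquad\Lambda\ge c\ln T,\qquad\gamma_T:=\Lambda/\sqrt T\to\gamma\in[0,\infty).\tag{10}$$
An event is *likely* if, for some $c>0$, it fails with probability at most $e^{-c\Lambda}+T^{-1}$ for large $T$. The term $T^{-1}$ absorbs all the couplings, of which we use $O(\ln T)$. Put
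$$S_J(B)=\big(L_J(B)-\mathbb EL_J(B)\big)/\sqrt T.$$
Note that $S_J(B)\ge-1$ when $|J|\le\ell$.

A *configuration* is a fixed number of balls $B_j$, depending on $T$ and shrinking to a point $x_0$, such that the limits
$$\Gamma_{jl}=\lim\frac d\Lambda\ln\frac1{\mathrm{diam}(B_j\cup B_l)}$$
exist and $0<\Gamma_{jj}\le1$. Write $f,\kappa$ for the values at $x_0$, and set
$$\theta=\kappa\gamma,\qquad D_\lambda=\mathrm{diag}(\lambda),\qquad\Psi(\lambda)=f\kappa\,\lambda^\top\Gamma(I-\theta D_\lambda\Gamma)^{-1}\lambda .$$
Call $\lambda$ *admissible* if $\det(I-u\theta D_\lambda\Gamma)\ne0$ for all $u\in[0,1]$.

Given a separated family $(J_i)$ in $[0,T]$ of total length $(1+o(1))T$, let $\zeta_i=(S_{J_i}(B_j))_j$ and $S=\sum_i\zeta_i$. We use the maximum norm for these vectors.

**Lemma 3.3.** *(a) If $b\ge0$, $\theta b<1$ and $J$ is an interval with $|J|\le\ell$, then $\mathbb E\,S_J(B_j)^2e^{b|S_J(B_j)|}\le C_b|J|\Lambda/T$.*

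*(b) If $\lambda$ is admissible and $\theta\sum\lambda_j^+<1$, then $\Lambda^{-1}\ln\mathbb Ee^{\lambda\cdot S}\to\Psi(\lambda)$.*

*(c) If $\lambda$ is admissible, then for every $M'>0$,*
$$\limsup\Lambda^{-1}\ln\mathbb E\big[e^{\lambda\cdot S};\ \max_i|\zeta_i|\le M'\big]\le\Psi(\lambda).$$

*Proof.* In the covariance of two variables $L_J$, lags larger than $1$ contribute $O(|J|)$, by $\mathrm H_{2.1}$(ii) or by independence. Hence $\mathrm{Var}\,L_J(B_j)\le C|J|\Lambda$. For $n\ge3$ use $\mathbb E|S_J|^n\le2T^{-n/2}\mathbb EL_J^n$. If $\gamma>0$, Lemma 3.2(b) bounds this by $C_\varepsilon(|J|\Lambda/T)\,n!\,(\theta+\varepsilon)^{n-2}$. If $\gamma=0$, Lemma 3.2(a) bounds it by $(|J|\Lambda/T)\,n!\,o(1)^{n-2}$, because $(\Lambda+\ell)^2=o(\Lambda\sqrt T)$. Summation gives (a).

Next we show that, for $n\ge2$,
$$\frac1{n!\,\Lambda}\sum_i\mathbb E(\lambda\cdot\zeta_i)^n\to f\kappa\,\theta^{n-2}\sum_{j_1,\dots,j_n}\lambda_{j_1}\Gamma_{j_1j_2}\lambda_{j_2}\cdots\Gamma_{j_{n-1}j_n}\lambda_{j_n}.\tag{11}$$
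Suppose $\gamma>0$. Then $\ell=o(\Lambda)$, and centering is negligible by Lemma 3.2(a). Expand the power and order the times. We must integrate $F$ over ordered times and average over independent uniform points $x_l\in B_{j_l}$. For these points, $\Lambda^{-1}\ln|w_l|^{-d}\to\Gamma_{j_lj_{l+1}}$ in every $L^p$, $p<\infty$. Consider the region
$$|w_l|^de^{\sqrt\Lambda}\le u_l\le u_*,\qquad|\ln(u_l/u_{l'})|\ge\sqrt\Lambda\quad(l\ne l').$$
By Lemma 3.1(b) and (6), its contribution summed over the blocks is
$$T\Lambda^{n-1}\Big(f\prod_l\kappa\Gamma_{j_lj_{l+1}}+o(1)\Big).$$
By Lemma 3.1(a), its complement contributes $o(T\Lambda^{n-1})$. This proves (11) for $\gamma>0$. If $\gamma=0$, the same computation restricted to lags at most $1$ treats $n=2$, and the bound in the first paragraph treats $n\ge3$.

Let $\Pi_T=\Lambda^{-1}\sum_i\mathrm{Law}(\zeta_i)$. By (11), (a) and the method of moments, $(z\cdot z)\,\Pi_T(dz)$ converges weakly. Write its limit, off the origin, as $(z\cdot z)\,\Pi(dz)$. Let $\Phi$ be smooth with $|\Phi(z)|\le C|z|^2e^{b|z|}$ on $[-1,\infty)\times\dots\times[-1,\infty)$, where $\theta b<1$. Subtracting its quadratic part at $0$, and using (a) for uniform integrability, we get
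$$\int\Phi\,d\Pi_T\to\mathcal I(\Phi):=\int\Phi\,d\Pi+\text{a fixed linear form in }\nabla^2\Phi(0).$$

Let $\Phi_\lambda(z)=e^{\lambda\cdot z}-1-\lambda\cdot z$. Summing (11) gives $\mathcal I(\Phi_{u\lambda})=\Psi(u\lambda)$ for small $u$. Up to a constant, the second derivative of the left side in $u$ is the Laplace transform of a positive measure. By Landau's theorem [23, Chapter II], a finite endpoint of the interval of convergence of such a transform is a singular point. If $\lambda$ is admissible, $\Psi(u\lambda)$ is analytic on $[0,1]$. Hence $\int\Phi_\lambda\,d\Pi<\infty$ and $\mathcal I(\Phi_\lambda)=\Psi(\lambda)$.

Now $\ln\mathbb Ee^{\lambda\cdot S}=\sum_i\ln(1+\mathbb E\Phi_\lambda(\zeta_i))$, and under the condition of (b) the terms tend to $0$ uniformly by (a). This gives (b). For (c), take a smooth compactly supported $0\le\chi\le1$ equal to $1$ on $\{|z|\le M'\}$. Apply the same argument to $\chi(z)e^{\lambda\cdot z}-1-\lambda\cdot z$, which is at most $\Phi_\lambda$ and equals it near $0$. □

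These estimates are uniform over the families of balls used below, since any sequence of choices has a subsequence that is a configuration.

Part (a) also has the following consequence. If $\mathcal J$ is the union of a separated family of total length $o(T)$, then
$$\ln\mathbb Ee^{\lambda S_{\mathcal J}(B_j)}=o(\Lambda)\quad\text{for every real }\lambda\text{ with }\theta\lambda<1.\tag{12}$$

**Three values of $\Psi$.** Let $\tau=\pm(f\kappa)^{-1/2}$ and suppose $1+\theta\tau>0$. For the minus sign this means $\gamma\sqrt\kappa<\sqrt f$. For $s\in[0,1]$ put
$$\lambda=\frac\tau{1+\theta\tau},\qquad\mu_s=\frac\tau{1+\theta s\tau},\qquad y_s=f\kappa(2s\tau+\theta s^2\tau^2),\qquad y=y_1=\pm2\sqrt{f\kappa}+\kappa\gamma .$$
Then $\theta\lambda<1$, and $\lambda$ and $y$ have the sign of $\tau$.

Consider three balls with $\Gamma=s\mathbf 1\mathbf 1^\top+(1-s)\,\mathrm{diag}(1,1,0)$. Put $e_j=1-\theta(1-s)\lambda_j$ and $\xi=\lambda_1/e_1+\lambda_2/e_2+\lambda_3$. The formulas for rank one perturbations give
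$$\det(I-\theta D_{(\lambda_j)}\Gamma)=e_1e_2(1-\theta s\xi),\qquad\Psi(\lambda_1,\lambda_2,\lambda_3)=\frac{f\kappa}\theta\Big(\frac\xi{1-\theta s\xi}-\sum\lambda_j\Big),$$
the latter being understood as a limit when $\theta=0$. Since $\lambda/(1-\theta(1-s)\lambda)=\mu_s$, substitution yields
$$\Psi(\lambda,0,0)=\lambda y-1,\qquad\partial_3\Psi(\lambda,0,0)=y_s,\qquad\Psi(\lambda,\lambda,-\mu_s)=2\lambda y-\mu_sy_s-(2-s).\tag{13}$$

Both vectors are admissible. For $(\lambda,0,0)$ the determinant along the segment is $1-u\theta\lambda>0$. Along $u(\lambda,\lambda,-\mu_s)$, the $e_j$ are positive and $\xi$ is convex in $u$, with endpoint values $0$ and $\mu_s$; moreover $\theta s\mu_s<1$.

### 3.4. Existence of extreme balls

**Proposition 3.4.** *Assume (10). Let $x_0$ be interior to $K$, let $\tau$ and $y$ be as above, and let $\ln(1/v)=\Lambda+O(1)$. For every $\eta>0$, it is likely that some ball $B$ of volume $v$, centered within $1/\Lambda$ of $x_0$, satisfies*
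$$\mathrm{sgn}(\tau)\,S_{[0,T]}(B)\ge(|y|-\eta)\Lambda.$$

*Proof.* We use a multiscale second moment (see [9] and, for finitely many scales, [16]), followed by concentration as in Frieze [13]. It suffices to obtain $C\eta$ in place of $\eta$.

Cut the time axis into blocks of length $\ell$ alternating with pauses of length $q$, and intersect with $[0,T]$. The notations $\zeta_i$ and $S$ refer to the blocks. Let $\mathcal X$ be a grid of mesh $e^{-\Lambda/d}$ in $B(x_0,1/\Lambda)$, so that $\#\mathcal X=e^{(1+o(1))\Lambda}$. Let $B_x$ have center $x$ and volume $v$.

Fix $b>\max(\lambda,0)$ with $\theta b<1$, and put $R(B)=\sum_i(\zeta_i(B)-M)^+$. Since $\mathbb Ee^{\lambda\zeta_i}\ge1$,
$$\mathbb Ee^{\lambda\zeta_i+(b-\lambda)(\zeta_i-M)^+}\le\mathbb Ee^{\lambda\zeta_i}\,\big(1+M^{-2}\mathbb E\zeta_i^2e^{b|\zeta_i|}\big).$$
Lemma 3.3 and (13) then give
$$\mathbb Ee^{\lambda S(B_x)+(b-\lambda)R(B_x)}\le e^{(\lambda y-1+CM^{-2}+o(1))\Lambda},\qquad\mathbb ER(B_x)\le C\Lambda/M.\tag{14}$$
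Fix $M\ge1$ so large that $C/M\le\min(1,b-\lambda)\,\eta/2$.

*Step 1: first moment.* Fix an integer $m$ and $0<\alpha<\eta$. For $1\le j<m$ let $B_x^j$ have center $x$ and volume $e^{-j\Lambda/m}$, and let $B_x^m=B_x$. Let $E_x$ be the event that, for all $i$ and $j$,
$$|S(B_x^j)-y_{j/m}\Lambda|\le\alpha\Lambda,\qquad R(B_x)\le\eta\Lambda,\qquad|\zeta_i(B_x^j)|\le M'.$$

Let $\mathbb Q$ be the product probability with density proportional to $e^{\lambda S(B_x)}$. By Chernoff's bound, Lemma 3.3(b), (13) and (14), the first two conditions fail with $\mathbb Q$-probability at most $e^{-c\Lambda}$, where $c$ does not depend on $M'$. By Lemma 3.3(a) and independence, the third holds with $\mathbb Q$-probability at least $e^{-C\Lambda/M'^2}$. So for $M'$ large, $\mathbb Q(E_x)\ge e^{-\alpha\Lambda}$. Undoing the change of measure,
$$\mathbb P(E_x)\ge e^{-(1+C\alpha)\Lambda},$$
with $C$ independent of $m$ and $\alpha$.

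*Step 2: second moment.* Sort the pairs $(x,x')$ by the value $s=j/m$, $0\le j<m$, such that $\min\{1,(d/\Lambda)\ln|x-x'|^{-1}\}\in[s,s+1/m]$. Class $s$ contains at most $e^{(2-s+o(1))\Lambda}$ pairs.

The matrix $\Gamma$ of $(B_x,B_{x'},B_x^j)$ is that of (13), except that $\Gamma_{12}\in[s,s+1/m]$. For $j=0$ we omit the third ball, whose row would be zero. By continuity, uniformly in $s\in[0,1]$, the vector $(\lambda,\lambda,-\mu_s)$ remains admissible for large $m$, and $\Psi$ changes by at most some $\epsilon_m\to0$.

On $E_x\cap E_{x'}$,
$$\lambda S(B_x)+\lambda S(B_{x'})-\mu_sS(B_x^j)\ge(2\lambda y-\mu_sy_s-C\alpha)\Lambda .$$
Lemma 3.3(c) and (13) therefore give $\mathbb P(E_x\cap E_{x'})\le e^{-(2-s-C\alpha-\epsilon_m)\Lambda}$. Hence
$$\mathbb P\Big(\bigcup_xE_x\Big)\ge\frac{(\sum_x\mathbb P(E_x))^2}{\sum_{x,x'}\mathbb P(E_x\cap E_{x'})}\ge e^{-(C\alpha+\epsilon_m)\Lambda}.$$
Let $U=\max_x\mathrm{sgn}(\tau)(S-R)(B_x)$. It does not depend on $m$, $\alpha$ or $M'$, so
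$$\mathbb P\big(U\ge(|y|-2\eta)\Lambda\big)\ge e^{-o(\Lambda)}.\tag{15}$$

*Step 3: concentration.* We have $S-R=\sum_i\min(\zeta_i,M)$. Let $\bar U$ be defined like $U$ after centering these sums, so that $|U-\bar U|\le\eta\Lambda$.

We use Talagrand's inequality in the form of Klein and Rio [14, Theorems 1.1 and 1.2]. For a maximum $\bar U$ of finitely many sums of centered functions of the same independent variables, with terms bounded by $M+1$ and with variances of the sums at most $V$,
$$\mathbb P(|\bar U-\mathbb E\bar U|\ge z)\le2\exp\Big(-\frac{z^2}{2V+(M+1)(4\mathbb E\bar U+3z)}\Big).$$
Here $V=O(\Lambda)$, and $\mathbb E\bar U=O(\Lambda)$ by Bernstein's inequality. For $z=\eta\Lambda$ the bound is $e^{-c\Lambda}$. Comparison with (15) gives $\mathbb E\bar U\ge(|y|-4\eta)\Lambda$. It is therefore likely that some $x^*\in\mathcal X$ satisfies
$$\lambda(S-R)(B_{x^*})\ge(\lambda y-C\eta)\Lambda.\tag{16}$$

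*Step 4: return to the whole path.* Let $S^\circ$ be the contribution of the pauses, so that $S_{[0,T]}=(S-R)+R+S^\circ$. By (12) with a large negative parameter, it is likely that $S^\circ(B_x)\ge-\eta\Lambda$ for all $x$. Since $R\ge0$, this settles the case $\tau>0$.

Let $\tau<0$. We need upper bounds for $R$ and $S^\circ$ at $x^*$. By (14) and a union bound, it is likely that
$$\lambda(S-R)+bR\le(\lambda y+\eta)\Lambda$$
at every $B_x$. With (16), this gives $R\le C\eta\Lambda$ and $\lambda S\ge(\lambda y-C\eta)\Lambda$ at $x^*$.

Now remove a margin of length $q$ from both ends of each block, and let $S'$ be the contribution of the trimmed blocks. By (12) for the margins, it is likely that $S'\le S+\eta\Lambda$ at every $B_x$. Then $\lambda S'\ge(\lambda y-C\eta)\Lambda$ at $x^*$. The trimmed blocks and the pauses together form a separated family. By Lemma 3.3(b), (12) and a union bound, it is likely that
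$$\lambda S'+bS^\circ\le(\lambda y+\eta)\Lambda$$
at every $B_x$. Hence $S^\circ\le C\eta\Lambda$ at $x^*$. □

### 3.5. Proof of Theorem 2.2

*Reduction.* The *cell* of $(T,\Lambda)$ is the set of $(T',k)$ with
$$1\le T'/T\le1+1/\ln T,\qquad0\le\ln(T'/k)-\Lambda\le1/\ln T.$$
The range of the theorem is covered by cells with $T=T_n$, where $T_{n+1}=T_n(1+1/\ln T_n)$, and with $\Lambda$ a multiple of $1/\ln T$ between $\frac d{2r}\ln T-1$ and $2A\sqrt T$. Since $\ln T_n\asymp\sqrt n$, the sum of $e^{-c\Lambda}+T^{-1}$ over these cells is finite for every $c>0$.

By the Borel–Cantelli lemma, it suffices to show that (3) and (4) are likely to hold on a cell, up to any given relative error. We may assume (10), since a failure of uniformity in $c$ would persist along such a sequence.

If $\gamma>0$, it is enough to treat the single pair $(T,Te^{-\Lambda})$. Indeed, $\delta_{T,k}$ is monotone in $T$ and in $k$. So on a cell the estimator lies, up to factors $1+o(1)$, between two estimators to which the single pair result applies.

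Put
$$y^\pm(x)=\lim\gamma_T^{-1}\Big[\big(\sqrt{f(x)}\pm\gamma_T\sqrt{\kappa(x)}\big)_+^2-f(x)\Big].$$
The limit is uniform on $K$. It equals $\pm2\sqrt{f\kappa}+\kappa\gamma$, except that $y^-=-f/\gamma$ at *saturated* points, where $\gamma\sqrt\kappa\ge\sqrt f$.

Fix a small $\eta>0$. Call a ball *standard* if its center $x$ lies in $K$ and $|\ln|B|+\Lambda|\le C_\eta$, for a large constant $C_\eta$. By $\mathrm H_3$, (6) and the symmetry of balls, the bias of $\bar f_T(B)$ is $O(\sqrt{\ln T/T})=o(\gamma_T)$. Thus, uniformly over standard balls,
$$\bar f_T(B)=f(x)+\gamma_T\big(S_{[0,T]}(B)/\Lambda+o(1)\big).\tag{17}$$

*Bounds for all standard balls.* By Lemma 3.3(b), (13) and Chernoff's bound,
$$\mathbb P\big(\pm(S(B)/\Lambda-y^\pm(x))>\eta\big)\le e^{-(1+c\eta)\Lambda}$$
uniformly over standard balls. If $x$ tends to a saturated point, the lower event is eventually empty, because occupation times are nonnegative.

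To include the pauses, shift the pattern of blocks by $0,q,\dots,Nq$. Almost every time belongs to a block of exactly $N$ of these $N+1$ patterns. So $S_{[0,T]}$ is $1/N$ times the sum of the corresponding variables $S$. It is therefore likely that
$$y^-(x)-C\eta\le\frac{\bar f_T(B)-f(x)}{\gamma_T}\le y^+(x)+C\eta\tag{18}$$
on any given set of $e^{(1+o(1))\Lambda}$ standard balls.

If $\gamma>0$, take a net of centers and radii with precision $e^{-\Lambda/d}/\Lambda$. By inclusion of balls, (18) extends to all standard balls.

If $\gamma=0$, take balls of volume $e^{-\Lambda}$ centered on an $e^{-\Lambda/d}$-net of $K$. Then (18) extends to all standard balls and to the whole cell, because the following is likely:
$$|\bar f_{T'}(B')-\bar f_T(B)|\le C\eta\gamma_T\tag{19}$$
for all $T'$ in the cell and all standard $B,B'$ with centers within $e^{-\Lambda/d}$ of each other.

To prove (19), note that all entries of $\Gamma$ equal $1$ for such a pair. Since $\theta=0$, Lemma 3.3(b) applies to $(t,-t)$ for every real $t$, with $\Psi=0$. Hence $\mathbb P(|S(B)-S(B')|>\eta\Lambda)\le e^{-C'\Lambda}$ for every $C'$ and large $T$, for each shifted pattern.

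Next cut $[T,T+T/\ln T]$ into intervals of length $q$, and treat the odd and even ones separately. By (12) and Doob's inequality, the same probability bound holds for the event $\max_j|S_{[T,T+jq]}(B')|>\eta\Lambda$. Intermediate times follow by monotonicity.

Both bounds can be summed over a net of standard balls with precision $e^{-\Lambda/d}/T$, which has $e^{O(\Lambda)}$ elements. Inclusion of balls then gives (19).

*Bounds for the estimator.* Apply (1) with $z=f(x)+\gamma_T(y^\pm(x)\pm C\eta)$, enlarging $C$. The corresponding ball is standard if $z\ge\eta$. The case $z<\eta$ occurs only for the lower bound with $\gamma>0$, and then $f_{T,k}\ge z-\eta$ trivially. Thus (18) holds, with a larger $C$, for the estimator at every $x\in K$. Since $\eta$ is arbitrary, this proves "$\le$" in (3) and (4).

*The bounds are attained.* Take $x_0$ interior to $K$, and not saturated if the sign is minus. Apply Proposition 3.4 with
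$$v=e^{-\Lambda}\big/\big(f(x_0)+\gamma(y^\pm(x_0)\mp C\eta)\big),$$
and let $x^*$ be the center of the ball obtained. If $\gamma>0$, use (17) and (1) with $z=e^{-\Lambda}/v$. If $\gamma=0$, use (17), (19) and (1) with $z=f(x^*)+\gamma_T(y^\pm(x_0)\mp C\eta)$. In both cases the estimator at $x^*$ is within $O(\eta\gamma_T)$ of $f(x^*)+\gamma_Ty^\pm(x^*)$. This proves (3), and (4) when $\gamma<\max_K\sqrt{f/\kappa}$.

For the remaining case we use an *averaging principle*. Let $B$ have radius $\rho$ and let $\rho'=o(\rho)$. By Fubini's theorem, the mean of $\bar f_T(B(\cdot,\rho'))$ over the concentric ball of radius $\rho-\rho'$ is at most $(1+o(1))\bar f_T(B)$. Its mean over the concentric ball of radius $\rho+\rho'$ is at least $(1-o(1))\bar f_T(B)$.

Let $\gamma\ge\max_K\sqrt{f/\kappa}$, and take an interior point $x_0$ at which $f/\kappa$ is nearly maximal. Apply Proposition 3.4 with $\gamma'\sqrt T$ in place of $\Lambda$, where $\gamma'$ is slightly less than $\sqrt{f(x_0)/\kappa(x_0)}$. We get a ball of volume $e^{-\gamma'\sqrt T}$ with $\bar f_T\le\eta$. By averaging, it contains a ball of volume $e^{-\Lambda}/(3\eta)$ with $\bar f_T\le2\eta$. By (1), $f_{T,k}<3\eta$ at its center. This completes the proof of (4). □

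### 3.6. Proof of Theorem 2.1

*Sufficiency.* Cut $[0,T]$ into intervals of length $\ell$, and treat the odd and even ones separately. By Lemma 3.2(a) and Bernstein's inequality, each of the two parts of $\bar f_T(B)$ deviates from its mean by more than $\eta\le1$ with probability at most
$$2\exp\big(-c\eta^2T/(G(v)+\ell)\big),\qquad v=|B|.$$
If $G(v)\ln(1/v)\le c_\eta T$ with $c_\eta$ small, this is at most $v^2/T$ for large $T$; to check it, distinguish $v\le T^{-1/2}$ from $v>T^{-1/2}$.

Let $T$ and $v$ run over powers of $1+\eta$. Let the centers run over an $\eta v^{1/d}$-net of $K$, which has at most $C_\eta/v$ points. The probabilities are summable, and so are the coupling errors. By the Borel–Cantelli lemma, monotonicity and (6), condition (2) implies that almost surely $\bar f_T(B)-f(x)\to0$, uniformly over balls with center $x\in K$ and volume of order $k_T/T$. We conclude by (1).

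*Necessity.* Pass to a sequence along which $G(k_T/T)\ln(T/k_T)\ge cT$, and fix $x_0$ interior to $K$. By (1), it suffices to find $z>f(x_0)$ such that, with probability tending to one, some ball of volume $k_T/(Tz)$ with center tending to $x_0$ has $\bar f_T\ge z$.

If $a=1$, then $\ln(T/k_T)\ge2\gamma\sqrt T$ for some $\gamma>0$. Proposition 3.4 does not use $\mathrm H_3$. With $\tau>0$ and (6), it gives a ball of volume $e^{-\gamma\sqrt T}$ with $\bar f_T\ge f(x_0)+\gamma y/2$. The averaging principle finishes this case.

If $a>1$, define $v_*$ by $G(v_*)=T/\ln T$. Along a subsequence, either $k_T/T\asymp v_*$ or $k_T/T=o(v_*)$. The following claim settles the first case directly and the second by averaging.

*Claim. For every $A>1$ there is $\eta>0$ such that, if $v/v_*\in[1/A,A]$, then with probability tending to one some ball of volume $v$, with center tending to $x_0$, has $\bar f_T\ge f(x_0)+\eta$.*

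Choose $\lfloor T^{1/4}\rfloor$ points $x$ tending to $x_0$, at mutual distances at least $T^{-1/(2d)}$. Let $B_x$ have center $x$ and volume $v$. With the blocks $J_i$ of Section 3.4, put
$$\xi_i(x)=L_{J_i}(B_x)/G(v),\qquad\Xi(x)=\sum_i\xi_i(x),\qquad m=T/G(v)\asymp\ln T.$$
Then $\mathbb E\Xi(x)=(f(x_0)+o(1))m$ and, for $x\ne x'$,
$$\sum_i\mathbb E\xi_i(x)^n\le C^nn!\,m,\qquad\sum_i\mathbb E\xi_i(x)^2\ge cm,\qquad\sum_i\mathbb E\xi_i(x)\xi_i(x')\le T^{-1/3}.$$
The first bound is Lemma 3.2(a). The second follows from Lemma 3.1(b) and (6), keeping only the lags in $[Dv^{1/a},2Dv^{1/a}]$ with $D$ large. The third follows from Lemma 3.1(a), since $g\le C\sqrt T$ between distinct balls.

Let $W_x=e^{\lambda\Xi(x)}/\mathbb Ee^{\lambda\Xi(x)}$. For a small fixed $\lambda>0$, $\mathbb EW_x^2\le e^{C\lambda m}\le T^{1/8}$. For $x\ne x'$, independence and the Cauchy–Schwarz inequality give
$$\ln\mathbb EW_xW_{x'}\le\sum_i\mathbb E\big(e^{\lambda\xi_i(x)}-1\big)\big(e^{\lambda\xi_i(x')}-1\big)\le C(mT^{-1/3})^{1/2}\to0.$$
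The average of the $W_x$ therefore tends to $1$ in $L^2$. With probability tending to one, some $x$ has $W_x\ge1/e$, and then
$$\lambda\Xi(x)\ge\ln\mathbb Ee^{\lambda\Xi(x)}-1\ge\big(\lambda f(x_0)+c\lambda^2/2-o(1)\big)m .$$
Here we used $e^t\ge1+t+t^2/2$ for $t\ge0$ and $\max_i\mathbb E(\xi_i+\xi_i^2)\to0$. Since $\bar f_T(B_x)\ge\Xi(x)/m$, the claim follows with $\eta=c\lambda/3$. □
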